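# Workload-Competitive Selectivity Estimation via Maximum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online selectivity estimator answers queries on an unknown database and sees each true answer afterwards. The best achievable error depends strongly on the query workload, which the estimator rarely knows in advance. We ask whether one estimator can compete, on every workload, with the best estimator designed for that workload. For linear queries on a static database with $k$ bins, under absolute loss, we show that sequential maximum entropy has competitive ratio $\Theta(\log^2 k)$. Penalizing each bin by the largest mass ever assigned to it improves the ratio to $O(\log k)$. This is optimal among estimators that maintain a histogram consistent with the feedback, and optimal up to a factor $O(\log\log k)$ among all randomized estimators.

## 1 Introduction

Query optimizers rely on selectivity estimates, and every executed query reveals a true selectivity. A standard way to use this feedback is to maintain the histogram of maximum entropy that agrees with it [2]. Shen, Panigrahi and Roy [1] recently analyzed this rule, which they call SeqMaxEnt, as an online learner. On a static database with $k$ bins, its total absolute error is $O(\sqrt{k\log k})$ for arbitrary linear queries. They also show that every algorithm incurs $\Omega(\sqrt{k/\log k})$.

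This worst case says little about structured workloads. For point queries, [1] switches to a different algorithm, CoordMem, whose total error is at most $1$. For range queries, its only guarantee is the general one. A real workload may belong to no named class.

We therefore ask: *does an estimator need to know its workload, and how much does maximum entropy lose by ignoring it?*

### 1.1 Databases, Queries and Workloads

We use the static model of [1]. A database is a vector $w$ in the probability simplex $\Delta_k$, where $k\ge2$. A linear query is a vector $v\in[0,1]^k$, and a *workload* is any set $\mathcal Q$ of queries.

In round $t$, the algorithm receives $v_t$, predicts $\hat\sigma_t$, and then observes $\sigma_t=\langle v_t,w^*\rangle$. The database $w^*$ is fixed and unknown. The feasible region before round $t$ is
$$\mathcal C_t=\{w\in\Delta_k:\langle v_s,w\rangle=\sigma_s\text{ for all }s<t\}.$$
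An algorithm is *consistent* if it picks $\hat w_t\in\mathcal C_t$ before seeing $v_t$ and predicts $\langle v_t,\hat w_t\rangle$. SeqMaxEnt is the consistent algorithm that maximizes the entropy $H$ over $\mathcal C_t$.

We write $D(p\|q)$ for KL divergence. Logarithms, square roots and maxima of vectors are taken coordinatewise. Appendix A lists the standard facts we use.

### 1.2 Regret and the Competitive Ratio

On a static database, regret under absolute loss equals $\sum_t|\sigma_t-\hat\sigma_t|$. Let $\mathrm{Regret}(\mathcal A,\mathcal Q)$ be the supremum of the expected regret of $\mathcal A$ over all databases and all finite sequences from $\mathcal Q$. Our benchmark is
$$\mathrm{OPT}(\mathcal Q)=\inf_{\mathcal A}\mathrm{Regret}(\mathcal A,\mathcal Q),$$
where $\mathcal A$ may be randomized, computationally unbounded and tailored to $\mathcal Q$. A single algorithm $\mathcal A$ is **$c$-competitive** if
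$$\mathrm{Regret}(\mathcal A,\mathcal Q)\le c\cdot\mathrm{OPT}(\mathcal Q)\qquad\text{for every }\mathcal Q\subseteq[0,1]^k.$$

**Why quantify over every workload?** We may take $\mathcal Q$ to be the set of queries that were actually issued. A competitive algorithm thus benefits from whatever structure that set turns out to have, even if nobody has identified the structure or knows $\mathrm{OPT}(\mathcal Q)$.

### 1.3 Overview of Results

**Table 1.** Competitive ratios for static databases under absolute loss.

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| SeqMaxEnt | $\Omega(\log^2k)$ (Theorem 4.2) | $O(\log^2k)$ (Theorem 4.1) |
| Best consistent algorithm | $\Omega(\log k)$ (Proposition 3.3) | $8\ln k+4$ (Theorem 3.1) |
| Best algorithm | $\Omega(\log k/\log\log k)$ (Proposition 3.3) | $8\ln k+4$ (Theorem 3.1) |

The upper bounds hold even if the benchmark algorithm is shown the whole query sequence in advance. The logarithmic ratio is attained by a new algorithm, PeakMaxEnt. It is deterministic, has no parameters, and solves one convex program per round. It also retains the optimal $O(\log k)$ regret under squared loss.

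We obtain two further facts about SeqMaxEnt. The $O(\sqrt{k\log k})$ bound of [1] is tight for that algorithm (Corollary 4.5). On range queries, and on boxes of any fixed dimension, its regret is only polylogarithmic (Appendix B).

### 1.4 Overview of Techniques

1. **A lower bound for every workload (Theorem 2.1).** We measure the distance of each query from the span of its predecessors in a weighted Euclidean norm. A random database, built from correlated Gaussians, turns these distances into loss for any algorithm.

2. **Controlling peaks (Theorems 3.1 and 4.1).** The same distances bound the loss of a consistent algorithm, if each bin is weighted by the largest mass the algorithm ever gives it. The problem becomes a maximal inequality. For SeqMaxEnt, the Rademacher–Menshov argument bounds the sum of the peaks by $O(\log^3k)$. For PeakMaxEnt, a potential taken from Doob's inequality bounds it by $O(\log k)$.

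3. **Steering maximum entropy (Theorem 4.2).** Queries with tiny coefficients are nearly free for the benchmark, but they can drive SeqMaxEnt along a prescribed path. We choose a path with a moving logarithmic spike and always query at the spike.

**Summary of Contributions.** We formulate competitiveness across workloads for selectivity estimation, determine the ratio of sequential maximum entropy, and give a simple algorithm with a quadratically smaller, nearly optimal ratio.

## 2 The Innovation of a Workload

For a strictly positive $\mu\in\mathbb R^k$, let $\langle f,g\rangle_\mu=\sum_i\mu_if_ig_i$. Given a query sequence, let $r_t(\mu)$ be the distance, in this inner product, from $v_t$ to $\mathrm{span}(\mathbf 1,v_1,\dots,v_{t-1})$. The *innovation* of $\mathcal Q$ is
$$\kappa(\mathcal Q)=\sup\Big(\sum_tr_t(p)^2\Big)^{1/2},$$
where the supremum is over finite sequences from $\mathcal Q$ and strictly positive $p\in\Delta_k$. By scaling,
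$$\sum_tr_t(\mu)^2\le\kappa(\mathcal Q)^2\|\mu\|_1.\tag{1}$$

### 2.1 Lower Bound for Arbitrary Algorithms

**Theorem 2.1.** *For every workload, $\mathrm{OPT}(\mathcal Q)\ge\kappa(\mathcal Q)/(2e)$. This holds even for algorithms that know the query sequence in advance.*

**Construction.** Fix $p$ and a sequence, and write $r_t=r_t(p)$. Delete the queries with $r_t=0$, which changes no other distance. Suppose $n\ge1$ queries remain. Among their orderings that maximize $\sum_tr_t^2$, choose one for which $(r_1,\dots,r_n)$ is lexicographically largest.

Then $r_1\ge\dots\ge r_n$. To see this, suppose $r_t<r_{t+1}$ and swap the two queries. The other distances are unchanged. So is the product $P=r_tr_{t+1}$, which is the area of a parallelogram. The new $t$-th distance is at least $r_{t+1}>\sqrt P$. Since $x^2+P^2/x^2$ increases for $x\ge\sqrt P$, the sum of squares does not decrease, while the vector increases lexicographically. This is a contradiction.

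Let $\rho^2=\sum_tr_t^2$ and $a_t=r_t/\rho$. Gram–Schmidt orthonormalization of $\mathbf 1,v_1,\dots,v_n$ under $\langle\cdot,\cdot\rangle_p$ gives $\mathbf 1,\varphi_1,\dots,\varphi_n$. Draw independent $z_t\sim N(0,a_t^2)$ and set
$$X_i=\sum_tz_t\varphi_t(i),\qquad s_i=\Big(\sum_ta_t^2\varphi_t(i)^2\Big)^{1/2},\qquad u_i=p_is_i\,\Phi(X_i/s_i),$$
where $\Phi$ is the standard normal distribution function. If $s_i=0$, set $u_i=0$. All $\varphi_t$ vanish on such bins, and we omit them from the sums below.

We have $\|u\|_1\le\sum_ip_is_i\le(\sum_ip_is_i^2)^{1/2}=1$. Hence
$$w^*=u+(1-\|u\|_1)\,p$$
is always a database. Let $c_t=\langle\varphi_t,w^*\rangle$. Since $\langle\varphi_t,p\rangle=0$, we have $c_t=\langle\varphi_t,u\rangle$. Write $h$ for differential entropy.

**Lemma 2.2.** *For every $j\le n$, $h(c_1,\dots,c_j)\ge\sum_{t\le j}\ln a_t$.*

*Proof.* Fix $z_{>j}$. The smooth map $z_{\le j}\mapsto c_{\le j}$ has Jacobian
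$$J=\sum_i\lambda_ib_ib_i^\top,\qquad \lambda_i=\Phi'(X_i/s_i),\qquad b_i=\sqrt{p_i}\,(\varphi_1(i),\dots,\varphi_j(i))^\top.$$
Orthonormality gives $\sum_ib_ib_i^\top=I$. Thus $J$ is positive definite everywhere, so the map is strictly monotone and hence injective.

For a set $S$ of $j$ bins, let $\omega_S=\det(b_i:i\in S)^2$. The Cauchy–Binet formula gives
$$\sum_S\omega_S=1,\qquad \det J=\sum_S\omega_S\prod_{i\in S}\lambda_i.$$
By concavity, $\ln\det J\ge\sum_S\omega_S\sum_{i\in S}\ln\lambda_i$.

Now average over all of $z$. Each $X_i/s_i$ is standard normal, so $\mathbb E\ln\lambda_i=-\frac12\ln(2\pi e)$. By the change-of-variables formula,
$$h(c_{\le j})\ge h(c_{\le j}\mid z_{>j})=h(z_{\le j})+\mathbb E\ln\det J\ge\sum_{t\le j}\ln a_t.\qquad\square$$

*Proof of Theorem 2.1.* The $c_t$ are bounded, so by Lemma 2.2 the entropies $h_t=h(c_t\mid c_{<t})$ are finite. The lemma also shows that the numbers $\delta_t=h_t-\ln a_t$ have nonnegative prefix sums. Since $a_t^2$ is nonincreasing, summation by parts gives $\sum_ta_t^2\delta_t\ge0$.

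The selectivity $\sigma_t$ equals $r_tc_t$ plus an affine function of $c_{<t}$. Once the algorithm's random bits are fixed, its loss in round $t$ therefore has the form $r_t|c_t-f_t(c_{<t})|$. By Fact A.3, its expected regret is at least
$$\frac1{2e}\sum_tr_te^{h_t}=\frac{\rho}{2e}\sum_ta_t^2e^{\delta_t}\ge\frac{\rho}{2e}\sum_ta_t^2(1+\delta_t)\ge\frac\rho{2e}.$$
The query sequence does not depend on $w^*$, so it may be disclosed in advance. Taking the supremum over $p$ and the original sequence completes the proof. $\square$

### 2.2 Upper Bound for Consistent Algorithms

**Lemma 2.3.** *Consider $T$ queries from $\mathcal Q$. Let $\mu>0$, and suppose that $\hat w_t\in\mathcal C_t$ and $\hat w_t\le\mu$ for all $t\le T+1$. Then*
$$\sum_{t=1}^T|\sigma_t-\langle v_t,\hat w_t\rangle|\le\kappa(\mathcal Q)\Big(2\|\mu\|_1\sum_{t=1}^TD(\hat w_{t+1}\|\hat w_t)\Big)^{1/2}.$$

*Proof.* Let $d=\hat w_{t+1}-\hat w_t$. The loss in round $t$ is $|\langle v_t,d\rangle|$. The vector $d$ is orthogonal to $\mathbf 1,v_1,\dots,v_{t-1}$, so we may subtract from $v_t$ any vector in their span. Cauchy–Schwarz and Fact A.2 give
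$$|\langle v_t,d\rangle|\le r_t(\mu)\Big(\sum_i\frac{d_i^2}{\mu_i}\Big)^{1/2}\le r_t(\mu)\sqrt{2D(\hat w_{t+1}\|\hat w_t)}.$$
Sum over $t$, and apply Cauchy–Schwarz and (1). $\square$

The vector $\mu$ appears only in the analysis, so it may depend on the entire run.

## 3 A Logarithmic Competitive Ratio

### 3.1 Upper Bound: The Peak-Penalized Maximum Entropy Algorithm

PeakMaxEnt maintains a vector $m_t$ that records the largest estimate so far in each bin. It adds to the negative entropy the penalty
$$G(w;m)=\sum_i\big[w_i\ln\max(w_i,m_i)-\max(w_i,m_i)\big].$$
For $m>0$, this function of $w$ is convex and continuously differentiable, with gradient $\ln\max(w,m)$.

> **Algorithm 1: PeakMaxEnt**
>
> **Initialize:** $\hat w_1=m_1=(1/k,\dots,1/k)$. For $t=1,2,\dots$:
> 1. **Predict:** receive $v_t$ and output $\langle v_t,\hat w_t\rangle$.
> 2. **Observe:** receive $\sigma_t$ and form $\mathcal C_{t+1}$.
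> 3. **Update the estimate:** $\hat w_{t+1}\gets\arg\min_{w\in\mathcal C_{t+1}}\big[-H(w)+G(w;m_t)\big]$.
> 4. **Update the peaks:** $m_{t+1}\gets\max(m_t,\hat w_{t+1})$.

Step 3 minimizes a separable convex function under linear constraints. As in [1], we analyze the exact optimizer.

**Theorem 3.1.** *For every workload $\mathcal Q$,*
$$\mathrm{Regret}(\mathrm{PeakMaxEnt},\mathcal Q)\le\frac{2\ln k+1}{\sqrt2}\,\kappa(\mathcal Q)\le(8\ln k+4)\,\mathrm{OPT}(\mathcal Q).$$
*Its cumulative squared loss is at most $\ln k$.*

One potential controls both quantities in Lemma 2.3.

**Lemma 3.2.** *PeakMaxEnt satisfies*
$$\|m_{T+1}\|_1+\sum_{t=1}^TD(\hat w_{t+1}\|\hat w_t)\le2\ln k+1.$$

*Proof.* Let $L_t(w)=-H(w)+\langle w,\ln m_t\rangle$. We first show that $\hat w_t$ minimizes $L_t$ over $\mathcal C_t$. This is clear for $t=1$.

For $t>1$, take $w\in\mathcal C_t$ and compare the objective of Step 3 at $\hat w_t$ and at $\hat w_t+\lambda(w-\hat w_t)$. Optimality of $\hat w_t$ and convexity of $-H$ give, as $\lambda\downarrow0$,
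$$0\le-H(w)+H(\hat w_t)+\langle\nabla G(\hat w_t;m_{t-1}),w-\hat w_t\rangle.$$
The gradient equals $\ln m_t$, so the right side is $L_t(w)-L_t(\hat w_t)$.

Up to an additive constant, $L_t$ is the divergence from the distribution proportional to $1/m_t$. Thus $\hat w_t$ is the KL projection of a prior that weights each bin inversely to its peak. Since $\hat w_{t+1}\in\mathcal C_t$, Fact A.1 gives
$$L_t(\hat w_{t+1})\ge L_t(\hat w_t)+D(\hat w_{t+1}\|\hat w_t).$$

Define $\Psi_t=L_t(\hat w_t)-\|m_t\|_1$. For $x>0$, the function $y\mapsto x\ln y-y$ is maximized at $y=x$. Step 4 either leaves a peak unchanged or sets it to the current estimate. Therefore
$$\Psi_{t+1}\ge L_t(\hat w_{t+1})-\|m_t\|_1\ge\Psi_t+D(\hat w_{t+1}\|\hat w_t).$$
Finally, $\Psi_1=-2\ln k-1$. Since all peaks are at most $1$, we have $\Psi_{T+1}\le-\|m_{T+1}\|_1$. Summing over $t$ proves the lemma. $\square$

*Proof of Theorem 3.1.* Apply Lemma 2.3 with $\mu=m_{T+1}$. Lemma 3.2 and the inequality $\sqrt{2xy}\le(x+y)/\sqrt2$ give the first bound. Theorem 2.1 and $\sqrt2\,e<4$ give the second.

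For squared loss, $v_t\in[0,1]^k$ implies that the error in round $t$ is at most $\frac12\|\hat w_{t+1}-\hat w_t\|_1$. By Pinsker's inequality, its square is at most $\frac12D(\hat w_{t+1}\|\hat w_t)$. These divergences sum to at most $2\ln k$, because $\|m_{T+1}\|_1\ge1$. $\square$

### 3.2 Lower Bounds: Point and Prefix Queries

**Proposition 3.3.** *Every consistent algorithm has competitive ratio at least $\sum_{j=2}^k1/j$. Every algorithm has ratio at least $n/(2\log_2(n+1))$, where $n=\lfloor\log_2k\rfloor$. Both bounds allow randomization.*

*Proof.* Order the bins uniformly at random, put all mass on the last, and issue point queries for the others in order. A consistent estimate $\hat w_t$ is supported on the $k-t+1$ unqueried bins. The next query is uniform among them, so the expected loss is $1/(k-t+1)$. In contrast, CoordMem [1] predicts $0$ on each new bin and remembers old answers, for a total loss of at most $1$. This proves the first claim.

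For the second, use the binary search adversary of [1]. Put all mass on a uniformly random $i^*\in[2^n]$, and locate it with $n$ prefix queries. Each answer is a fair bit given the past. Hence some $i^*$ forces expected regret at least $n/2$. Let $\mathcal Q$ consist of the $n$ queries used for this $i^*$.

It remains to show that $\mathrm{OPT}(\mathcal Q)\le\log_2(n+1)$. The queries cut the bins into $n+1$ cells. Those already answered group the cells into runs of known mass, and a new query splits one run. Predict that all of the run's mass lies on the side with more cells, breaking ties arbitrarily. The loss is the mass on the other side. Each cell lies on that side at most $\log_2(n+1)$ times, and the cell masses sum to $1$. $\square$

## 4 Sequential Maximum Entropy

### 4.1 Upper Bound: A Maximal Inequality

**Theorem 4.1.** *For every workload, SeqMaxEnt has regret $O(\kappa(\mathcal Q)\log^2k)$. It is therefore $O(\log^2k)$-competitive.*

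*Proof.* A query in the span of $\mathbf 1$ and its predecessors causes no loss and no update. We may thus assume that $T<k\le2^\ell$, where $\ell=\lceil\log_2k\rceil$. Put $x_j=\sqrt{\hat w_{j+1}}$ for $0\le j\le T$. For $a\le b$, Facts A.2 and A.1 give
$$\|x_b-x_a\|_2^2\le D(\hat w_{b+1}\|\hat w_{a+1})\le H(\hat w_{a+1})-H(\hat w_{b+1}).\tag{2}$$

Let $\mathcal I$ be the family of dyadic intervals in $[0,T]$ with lengths $1,2,\dots,2^{\ell-1}$. Each $[0,j]$ is a concatenation of at most $\ell$ of them. By Cauchy–Schwarz,
$$\sum_i\max_j\,(x_j(i)-x_0(i))^2\le\ell\sum_{[a,b]\in\mathcal I}\|x_b-x_a\|_2^2\le\ell^2\ln k.$$
The last step holds because (2) telescopes over the intervals of each length.

Hence $\mu=\max_t\hat w_t$ satisfies $\|\mu\|_1^{1/2}\le1+\ell\sqrt{\ln k}$. By (2), the consecutive divergences sum to at most $\ln k$. Lemma 2.3 bounds the regret by
$$\kappa(\mathcal Q)\,(1+\ell\sqrt{\ln k})\sqrt{2\ln k},$$
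and Theorem 2.1 gives the ratio. $\square$

### 4.2 Lower Bound: A Moving Spike

**Theorem 4.2.** *For all sufficiently large $k$, there is a workload of linear queries with $\mathrm{OPT}(\mathcal Q)\le1$ on which SeqMaxEnt has regret $\Omega(\log^2k)$.*

We use two lemmas. The first gives a condition under which SeqMaxEnt can be made to follow a path. It involves the quantity
$$\langle\ln q,\,q-q'\rangle=D(q'\|q)+H(q')-H(q).\tag{3}$$

**Lemma 4.3 (Steering).** *Suppose $b+N+1\le k/2$. Let $q_1,\dots,q_N\in\Delta_b$ be strictly positive, let $u_1,\dots,u_{N-1}\in[-1,1]^b$, and let $0\le\tau_1\le\dots\le\tau_N\le\frac15\ln k$. Assume that for all $j<l$,*
$$\text{(a) }\ \langle u_j,q_l\rangle=0,\qquad\qquad\text{(b) }\ \langle\ln q_j,\,q_j-q_l\rangle\le\tau_l-\tau_j.$$
*Then there are a database in $\Delta_k$ and a query sequence on which SeqMaxEnt has regret at least $\frac15\sum_{j<N}|\langle u_j,q_j\rangle|$. The sequence consists of:*

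- *the test queries $\frac12(\mathbf 1+u_j)$, where $u_j$ is padded with zeros;*
- *steering queries whose $\ell_\infty$ norms sum to at most $\frac12$.*

*Proof.* **Step 1: An entropy reservoir.** Let $K=k-b-N-1$, so that $K\ge k/2\ge\sqrt k$. Put $\theta_j=\frac12+\tau_j/\ln K$, which lies in $[\frac12,\frac9{10}]$. Let $y_j\in\Delta_{K+1}$ place mass $\theta_j$ on its first bin and spread the rest evenly. For $l\ge j$,
$$\langle\ln y_j,\,y_l-y_j\rangle=(\theta_l-\theta_j)\ln\frac{K\theta_j}{1-\theta_j}\ge\tau_l-\tau_j.$$
Define $P_j=(\frac12q_j,\frac12y_j)\in\Delta_{k-N}$ and $g_j=\ln P_j+H(P_j)\mathbf 1$. Together with (b), the last display gives
$$\langle g_j,P_l\rangle=\langle\ln P_j,\,P_l-P_j\rangle\ge0\qquad(l\ge j),\tag{4}$$
with equality when $l=j$.

**Step 2: Slack bins.** The remaining $N$ bins turn these inequalities into equations. Fix a small $\varepsilon>0$. Let *constraint $0$* say that these bins have total mass $\varepsilon$. A database satisfying it has the form $((1-\varepsilon)x,\varepsilon z)$, with $x\in\Delta_{k-N}$ and $z\in\Delta_N$.

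Put $B=1+\sum_{j<N}\|g_j\|_\infty$. For $1\le j<N$, let *constraint $j$* be the linear equation
$$\langle g_j,x\rangle=B\,z(j).$$

Define $z_l(j)=\langle g_j,P_l\rangle/B$ for $j<l$ and $z_l(j)=0$ for $l\le j<N$. Put the remaining mass on $z_l(N)$. By (4) and the choice of $B$, we have $z_l\in\Delta_N$. The database
$$W_l=((1-\varepsilon)P_l,\ \varepsilon z_l)$$
satisfies every constraint of index at most $l$. We take $w^*=W_N$.

**Step 3: The queries.** Any linear equation satisfied by $w^*$ can be imposed by an arbitrarily small query: add a multiple of $\mathbf 1$ to make its coefficients nonnegative, and scale down. These are the steering queries.

First impose constraint $0$. Then, for $j=1,\dots,N-1$, impose constraint $j$ and issue test query $j$. By (a), every test query has true selectivity $\frac12$.

**Step 4: The loss.** When test query $j$ arrives, $W_j$ is feasible, by Step 2 and (a). The current estimate $((1-\varepsilon)x,\varepsilon z)$ therefore has entropy at least $H(W_j)$. By the chain rule,
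$$H(x)\ge H(P_j)-\frac{\varepsilon\ln N}{1-\varepsilon}.$$
Constraint $j$ forces $\langle g_j,x\rangle\ge0$. Hence
$$D(x\|P_j)=H(P_j)-H(x)-\langle g_j,x\rangle\le\frac{\varepsilon\ln N}{1-\varepsilon}.$$
As $\varepsilon\to0$, we get $x\to P_j$, and the loss on test query $j$ tends to $\frac14|\langle u_j,q_j\rangle|$. A sufficiently small $\varepsilon$ proves the lemma. $\square$

**Construction.** Let $n=\lfloor\sqrt k\rfloor$. Identify $\mathbb Z_n$ with $\{0,\dots,n-1\}$, and write $|x|$ for cyclic distance from $0$. Define
$$f(x)=1+\ln\frac n{1+|x|},\qquad Z=\sum_{x\in\mathbb Z_n}f(x)^2,\qquad\delta=\frac1{2f(0)}.$$
Then $f\ge1$, and
$$n\le Z\le2\int_0^n\Big(1+\ln\frac ny\Big)^2dy=10n.$$
For $0\le t\le n$, define distributions on $\mathbb Z_n$ and on $\mathbb Z_n\times\{\pm1\}$ by
$$\alpha_t(x)=\frac{f(x-t)^2}Z,\qquad\beta_t(x,s)=\alpha_t(x)\,\frac{1+s\delta\,\mathbb 1[x\ge t]}2.$$
Thus $\beta_t$ has a spike at position $t$. The pairs of bins before position $t$ are balanced, and the others have bias $\delta$. The next lemma shows that moving the spike is cheap, despite its height.

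**Lemma 4.4.** *There is an absolute constant $C$ such that, for $0\le t\le t'\le n$,*
$$D(\beta_{t'}\|\beta_t)\le C\,\frac{t'-t}n,\qquad0\le H(\beta_{t'})-H(\beta_t)\le\frac{t'-t}{4n}.$$

*Proof.* Let $d=t'-t$. The divergence between a fair sign and a sign with mean $\delta\le\frac12$ is at most $\delta^2$ in either direction. Also, $\delta^2\alpha_t(x)\le1/(4n)$ for all $t$ and $x$. The conditional law of $s$ changes at only $d$ positions, so the chain rule gives
$$D(\beta_{t'}\|\beta_t)\le D(\alpha_{t'}\|\alpha_t)+\frac d{4n}.$$

Let $\xi(x)=|f(x-t')-f(x-t)|$. By the $\chi^2$ bound in Fact A.2 and $f\ge1$,
$$D(\alpha_{t'}\|\alpha_t)\le\frac1Z\sum_x\frac{\big(f(x-t')^2-f(x-t)^2\big)^2}{f(x-t)^2}\le\frac1n\sum_x\xi(x)^2(2+\xi(x))^2.$$
Put $y=1+\min(|x-t|,|x-t'|)$. Then $\xi(x)\le\ln(1+d/y)$, and each value of $y$ arises from at most four positions. The function $\psi(a)=\ln^2(1+a)\,(2+\ln(1+a))^2$ is increasing. Therefore
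$$D(\alpha_{t'}\|\alpha_t)\le\frac4n\sum_{y\ge1}\psi(d/y)\le\frac{4d}n\int_0^\infty\psi(1/y)\,dy.$$
The integrand is $O(\ln^4(1/y))$ near zero and $O(y^{-2})$ at infinity. The integral is thus finite, which proves the first claim.

For the second, let $e_\delta\in[0,\delta^2]$ be $\ln2$ minus the entropy of the biased sign. Then
$$H(\beta_t)=H(\alpha_0)+\ln2-e_\delta\sum_{x=0}^{n-1-t}\alpha_0(x).$$
Passing from $t$ to $t'$ removes $d$ terms, each contributing at most $1/(4n)$. $\square$

*Proof of Theorem 4.2.* We run the spike through $M$ disjoint groups of $2n$ bins, one group after another, with $M$ chosen below. For an integer $j$, let $\pi_j$ be the distribution on $\{0,\dots,M-1\}$ with $\pi_j(g)\propto2^{-|g-j|}$, using cyclic distance modulo $M$. All $\pi_j$ have the same entropy. Their largest mass is at least $\frac13$, and $D(\pi_{j'}\|\pi_j)\le j'-j$ for $j\le j'$.

For $0\le i\le Mn$, let $j(i)=\lfloor i/n\rfloor$, and let $t_g(i)$ be $i-gn$ clipped to $[0,n]$. Define
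$$q_i(g,x,s)=\pi_{j(i)}(g)\,\beta_{t_g(i)}(x,s).$$
For $i=jn+t<Mn$ with $0\le t<n$, let $u_i=e_{(j,t,+1)}-e_{(j,t,-1)}$, a difference of two standard basis vectors. We check the hypotheses of Lemma 4.3, with indices starting at $0$.

*Condition (a).* If $i'>i=jn+t$, then $t_j(i')>t$. So the pair $(j,t,\pm1)$ is balanced in $q_{i'}$.

*Condition (b).* Let $i<i'$, $j=j(i)$ and $j'=j(i')$. Since $0\le t_g(i')-t_g(i)\le i'-i$, the chain rule and Lemma 4.4 give
$$D(q_{i'}\|q_i)\le(j'-j)+C\,\frac{i'-i}n.$$
Next,
$$H(q_i)=H(\pi_0)+\sum_g\pi_j(g)H(\beta_{t_g(i)}).$$
If $j'=j$, then $H(q_{i'})-H(q_i)\le(i'-i)/(4n)$. If $j'>j$, the difference is at most $\frac14$, because all $H(\beta_t)$ lie in an interval of that length. By (3), condition (b) holds with
$$\tau_i=(C+2)\big(j(i)+i/n\big).$$

Choose $M=\lfloor\ln k/(10(C+2))\rfloor$, so that $\tau_{Mn}\le\frac15\ln k$. For large $k$, the values $b=2Mn$ and $N=Mn+1$ satisfy $b+N+1\le k/2$.

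*Regret of SeqMaxEnt.* For $i=jn+t<Mn$,
$$\langle u_i,q_i\rangle=\pi_j(j)\,\frac{f(0)^2}Z\,\delta\ge\frac{1+\ln n}{60n}.$$
Lemma 4.3 gives regret at least $M(1+\ln n)/300=\Omega(\log^2k)$.

*The benchmark.* Let $\mathcal Q$ be the set of test and steering queries. Predict $\frac12$ on each new test query and $0$ on each new steering query, and answer repeated queries from memory. The $u_i$ have disjoint supports. So for any database $w$ and any order, the test queries cost at most $\frac12\sum_i|\langle u_i,w\rangle|\le\frac12$. The steering queries also cost at most $\frac12$. Hence $\mathrm{OPT}(\mathcal Q)\le1$. $\square$

The steering lemma also determines the worst-case regret of SeqMaxEnt.

**Corollary 4.5.** *On general linear queries, SeqMaxEnt has regret $\Theta(\sqrt{k\log k})$.*

*Proof.* The upper bound is proved in [1]. For the lower bound, let $k$ be large and let $d$ be the largest power of two at most $k/5$. Take a Hadamard matrix of order $d$ with rows $\mathbf 1,u_1,\dots,u_{d-1}$, and put $a=\sqrt{\ln k/(10d)}\le\frac12$.

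Let $q_j=(\mathbf 1+au_j)/d$ for $j<d$, and let $q_d=\mathbf 1/d$. For $j<l$, orthogonality gives
$$\langle u_j,q_l\rangle=0,\qquad\langle\ln q_j,\,q_j-q_l\rangle=a\operatorname{artanh}a\le2a^2.$$
Lemma 4.3 applies with $\tau_j=2a^2j$. It gives regret at least $(d-1)a/5=\Omega(\sqrt{k\log k})$. $\square$

## 5 Related Work

**Selectivity Estimation from Feedback.** Maximum entropy histograms built from query feedback go back at least to ISOMER [2]. The online model and the worst-case analysis of SeqMaxEnt are due to Shen, Panigrahi and Roy [1]. Our upper bounds build on their telescoping of KL divergences. Lemma 2.3 replaces their Hölder–Pinsker step with one that is sensitive to the workload.

**Realizable Online Regression.** Attias et al. [3] characterize the optimal deterministic cumulative loss of a known class up to a factor of two. Daskalakis and Golowich [4] give bounds through sequential fat-shattering dimension, and Doron-Arad, Mehalel and Mossel [5] through entropy integrals. In our setting, those learners are built for a given $\mathcal Q$, so they belong on the benchmark side of our comparison. We know of no earlier polylogarithmic competitive ratio for this problem.

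**Workload-Optimal Private Query Release.** Comparison with the best algorithm for each workload, using volume lower bounds, is an established approach in differential privacy [6]. Theorem 2.1 is in that spirit. Nikolov, Tang and Ullman [7] and Nikolov and Tang [8] study private release when the workload arrives online. There the algorithm knows the database, and the error comes from privacy. The observation behind the second part of Proposition 3.3, that one path of a binary search is a much easier workload than the whole tree, also appears in [8].

**Entropy and Maximal Inequalities.** The determinant estimate in Lemma 2.2 is the one in Barthe's proof of the Brascamp–Lieb inequality [9]. Rioul [10] uses Gaussian transport in a similar way to bound entropies. The chaining in Theorem 4.1 is the Rademacher–Menshov argument, and our spike is modeled on Menshov's example showing its sharpness for orthogonal series [11]. The expression $x\ln m-m$ comes from the pathwise proof of Doob's $L\log L$ inequality [12]. Foster, Rakhlin and Sridharan [13] develop the general idea of deriving online algorithms from martingale inequalities.

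## 6 Conclusions and Future Work

On a static database, knowing the workload in advance is worth at most a logarithmic factor in absolute error. Sequential maximum entropy is nearly optimal on every workload, but it can lose a factor $\Theta(\log^2k)$. Storing one extra number per bin reduces this to $\Theta(\log k)$.

We leave open (i) the $\log\log k$ gap for algorithms that need not be consistent; (ii) the exact ratio of SeqMaxEnt on workloads of subset queries, since our steering uses real coefficients and exact feedback; and (iii) competitive guarantees for databases that change over time.

## A Standard Facts

**Fact A.1 (Pythagorean inequality [14]).** Let $\pi\in\Delta_k$ be strictly positive, and let $q$ minimize $D(\cdot\|\pi)$ over a closed convex set $\mathcal C\subseteq\Delta_k$. Then every $p\in\mathcal C$ satisfies
$$D(p\|\pi)\ge D(p\|q)+D(q\|\pi).$$

**Fact A.2.** For $p,q\in\Delta_k$,
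$$\max\Big(\tfrac12\|p-q\|_1^2,\ \|\sqrt p-\sqrt q\|_2^2\Big)\le D(p\|q)\le\sum_i\frac{(p_i-q_i)^2}{q_i}.$$
These are the Pinsker, Hellinger and $\chi^2$ bounds. If $p,q\le\mu$ with $\mu>0$, then also
$$D(p\|q)\ge\frac12\sum_i\frac{(p_i-q_i)^2}{\mu_i}.$$
This last bound follows from Taylor's theorem, since $(x\ln x)''\ge1/\mu_i$ on $(0,\mu_i]$.

**Fact A.3.** The Laplace distribution maximizes differential entropy for a given first absolute moment. Consequently, for a real random variable $Y$, side information $U$ and any measurable $f$,
$$h(Y\mid U)\le h(Y-f(U))\le\ln\big(2e\,\mathbb E|Y-f(U)|\big).$$

## B Range and Box Queries

**Proposition B.1.** *Let $\mathcal S$ be a family of sets of bins, with each bin in at most $b$ sets. Suppose that every query in $\mathcal Q$ is the indicator of a disjoint union of at most $a$ members of $\mathcal S$. Then $\kappa(\mathcal Q)\le\sqrt{ab}$.*

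*Proof.* Fix $p$ and a sequence. Discard the queries with $r_t(p)=0$, and let $\varphi_t$ be the Gram–Schmidt vectors of the rest. Then $r_t(p)=\langle v_t,\varphi_t\rangle_p$. By Cauchy–Schwarz and Bessel's inequality,
$$\sum_tr_t(p)^2\le a\sum_{S\in\mathcal S}\sum_t\langle\mathbf 1_S,\varphi_t\rangle_p^2\le a\sum_{S\in\mathcal S}p(S)\le ab.\qquad\square$$

For axis-parallel boxes in a grid of fixed dimension $d$ with $k$ cells, the dyadic boxes give $a,b=O(\log^dk)$. By Theorems 3.1 and 4.1, PeakMaxEnt has regret $O(\log^{d+1}k)$ and SeqMaxEnt has regret $O(\log^{d+2}k)$. Neither algorithm is told how the bins are arranged in the grid.
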